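# The Price of Neural Injectivity: Tight Precision Bounds for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-passing neural networks with analytic activations are as expressive as the Weisfeiler–Leman (WL) test, even with one real feature per node. This theorem of Amir, Gortler, Avni, Ravina and Dym assumes exact arithmetic, and it left open how many bits are needed.

We show that matching $T$ rounds of WL on all graphs with $n$ vertices takes $(n/T)^{\Theta(T)}$ bits, for $7\le T\le cn$. At the top of this range, $2^{\Theta(n)}$ bits are needed. The upper bound follows from a *quantitative witness theorem*. The lower bound holds for general analytic message-passing networks with polynomially bounded weights and up to $cn^2/\log n$ features. This threshold is sharp: with $n^2/\log n$ features, $O(\log n)$ bits suffice.

We also show that the obstruction disappears if the network need only succeed with high probability on each given input. A single random sine neuron per layer, with $O(\log n)$ bits, then simulates WL.

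## 1 Introduction

A message-passing neural network (MPNN) repeatedly replaces the feature of each vertex by a function of that feature and of the multiset of neighboring features. The WL test does the same with an injective function. An MPNN therefore cannot separate more graphs than WL, and it separates the same graphs if its multiset functions are injective [11, 14].

Much work has asked how small such a network can be. Morris et al. [11] used $O(n)$ features, with weights that depend on the graph. Aamand et al. [1] used random ReLU networks of polylogarithmic size and messages of $O(\log n)$ bits, which succeed with high probability on a given input.

Amir et al. [2, Theorem 6.3] then proved that with an analytic non-polynomial activation, *one* feature is enough. For almost all weights, their network of depth $T$ matches $T$ rounds of WL on all graphs simultaneously. Bravo, Kozachinskiy and Rojas [4] obtained this for a simpler architecture. In contrast, piecewise-polynomial networks of bounded size cannot match WL [9].

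The one-feature theorems say that certain real numbers are different, but not by how much. Amir et al. explicitly left the required precision unbounded, and [2, 4] examine it by experiments. There are $2^{\Theta(n^2)}$ graphs to separate, so $w$ features of $p$ bits must satisfy $wp\gtrsim n^2$. One might hope that precision can be traded for width at roughly this rate. We show that the true rate is exponentially worse, and we determine it.

### 1.1 Problem Statement

Graphs are simple, undirected and, unless stated otherwise, unlabeled. Two graphs are *$T$-separated* if their histograms of WL colors differ after $T$ rounds. An MPNN of *depth* $L$ and *width* $w$ starts from $h_v^0=(1,\dots,1)\in\mathbb R^w$ and computes

$$
h_v^\tau=U_\tau\Big(h_v^{\tau-1},\sum_{u\in\mathcal N(v)}M_\tau(h_v^{\tau-1},h_u^{\tau-1})\Big),\qquad h_G=\sum_v R(h_v^L). \tag{1}
$$

All the maps $U_\tau,M_\tau,R$ take values in $\mathbb R^w$. The network *matches $T$ rounds* if $h_G\ne h_{G'}$ for all $T$-separated graphs $G,G'$ with at most $n$ vertices. Its *gap* is the minimum of $\|h_G-h_{G'}\|$ over these pairs.

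Precision is only meaningful relative to the scale of the weights. For $K\ge2$, we call a real map $f$ *$K$-analytic* if $\|f(0)\|\le K$ and $f$ extends to a holomorphic $K$-Lipschitz map on the tube $\|\operatorname{Im}z\|<1/K$. An MPNN is $K$-analytic if all of its maps are.

We call an activation $\sigma$ *standard* if it is holomorphic with bounded derivative on a strip around $\mathbb R$, and its Taylor coefficients at $0$ satisfy

$$
\max(|c_j|,|c_{j+1}|)\ge 2^{-C(j+1)^2}\qquad\text{for all }j\ge0. \tag{2}
$$

The sigmoid, tanh, softplus, SiLU, GELU and sine are standard: every second coefficient is nonzero, of size at least $j^{-O(j)}$. A multilayer perceptron (MLP) with a standard activation, boundedly many layers, and polynomially bounded size and weights is $n^{O(1)}$-analytic.

A *$p$-bit implementation* of a $K$-analytic MPNN replaces each map $f$ by any map $\tilde f$ into $2^{-p}\mathbb Z^w$ with $\|\tilde f-f\|\le K2^{-p}$. Sums are exact, and outputs must satisfy $\|h_G\|\le2^p$. This models fixed-point arithmetic without overflow, with room for rounding inside the MLPs.

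**Main Questions:** (a) How many bits does an analytic MPNN of a given width need to match $T$ rounds? (b) In what sense can one feature and few bits suffice at the same time?

## 2 Main Results

Table 1 summarizes the answers.

| Requirement | Width | Depth | Bits |
|---|---|---|---|
| $T$ rounds, all pairs | $1\le w\le cn^2/\log n$ | $T$ | $(n/T)^{\Theta(T)}$ |
| $T$ rounds, all pairs | $\lceil n^2/\log n\rceil$ | $T$ | $O(\log n)$ |
| $T$ rounds, a given pair | $1$ | $O(T\log n)$ | $O(\log n)$ |
| Full WL, a given pair | $1$ | $O(n)$ | $O(\log n)$ |

**Table 1.** Precision of $K$-analytic MPNNs, where $K$ is a fixed, sufficiently large power of $n$ and $7\le T\le cn$. The last two rows hold with high probability.

In Section 3 we show that the one-feature network of [2] works with $O(n^7(1+2n/T)^T)$ bits.

**Negative results.** Our main theorem, Theorem 4.1, shows that this is optimal up to the constant in the exponent. If $w\log(nK)\le cn^2$, then every implementation with at most $(n/T)^{cT}$ bits gives *identical* outputs to two $T$-separated graphs. The theorem also tolerates many extra layers: up to $cn/\sqrt{\log n}$ of them at constant width. In Section 5 we show that ReLU networks need $\Omega(n^2)$ neurons at any precision. Thus analytic activations avoid the quadratic barrier faced by ReLU only at a precision that is exponential in the depth.

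**Separation with few bits.** In Section 6 we show that the condition $w\log(nK)\le cn^2$ is sharp. We also give a randomized simulation of WL that has both the single feature of [2, 4] and the logarithmic precision of [1].

**Earlier ideas.** The lower bound begins with the cancellation of Taylor terms that prevents moments from being bi-Lipschitz [2, Section 5]. Davidson and Dym [5] iterated this cancellation to show that the Hölder exponent of smooth MPNNs deteriorates exponentially with depth. Theirs is the closest earlier result that we know. It concerns trees of size exponential in the depth, with continuous features whose differences tend to zero. We need graphs of size linear in the depth, no input features, and exact collisions after rounding. We obtain higher-order cancellation from the classical Prouhet–Tarry–Escott construction [3].

### 2.1 Notation

We write $\|\cdot\|$ for the maximum norm and $\log$ for the binary logarithm, and we assume $n\ge2$. The letters $c,C$ denote small and large positive constants. They are absolute, except in (2), Section 3 and Appendix A, where they depend on $\sigma$.

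## 3 Separation with analytic activations

The one-feature network of [2] is

$$
h_v^t=\sum_{u\in\mathcal N(v)}\sigma\big(a_t(\eta_th_v^{t-1}+h_u^{t-1})+b_t\big),\qquad h_G=\sum_v\sigma(a_{T+1}h_v^T+b_{T+1}). \tag{3}
$$

Let $\sigma$ be standard. Fix $0<r\le1$ and $S\ge1$ such that $\sigma$ is holomorphic and bounded by $S$ on the disc $|z|\le100r$.

**Theorem 3.1.** *Let $1\le T\le n$. Draw the parameters of (3) independently and uniformly subject to $|a_t|\le r/(2nS)$, $|b_t|\le r$ and $|\eta_t|\le1$. With probability at least $1-2^{-n}$, the gap is at least $2^{-p_0}$, where*

$$p_0=Cn^7(1+2n/T)^T.$$

*In that event, every $p$-bit implementation with $p\ge2p_0$ matches $T$ rounds.*

The finite witness theorem of [2] implies that one random neuron detects a given nonzero measure. The next theorem says how strongly it does so.

**Theorem 3.2 (Quantitative Witness Theorem).** *Let $\xi$ be a signed measure on at most $N$ points of $[-1,1]$, and put $\mu(\xi)=\max_{0\le j<N}|\int x^jd\xi|$. Let $\lambda\ge1$, and let $a,b$ be independent and uniform in $[-r,r]$. With probability at least $1-2^{1-\lambda}$,*

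$$\Big|\int\sigma(ax+b)\,d\xi(x)\Big|\ge2^{-CN^2\lambda^2}\mu(\xi).$$

The proof is in Appendix A. What matters is that the bound is linear in $\mu(\xi)$, however close together the points are.

*Proof of Theorem 3.1.* By induction, all arguments of $\sigma$ lie in $[-2r,2r]$ and $|h_v^t|\le nS$. Put $x_v^t=h_v^t/(2nS)\in[-\frac12,\frac12]$.

Fix a $T$-separated pair and work in its disjoint union. Let $n_t$ be the increase in the number of WL colors at round $t$, so that $\sum_tn_t\le2n$. We apply Theorem 3.2 with $N=2n$ and $\lambda=Cn^2$. A union bound over at most $2^{n^2}$ pairs of graphs, all pairs of vertices and all layers lets us assume that every estimate below holds.

Let $E=C'n^6$ with $C'$ large, and define

$$\beta_1=(T+1)E,\qquad \beta_{t+1}=(1+n_t)\beta_t=\beta_1+\sum_{s\le t}n_s\beta_s.$$

We claim that if the colors of $u$ and $v$ first differ at round $s\le t\le T$, then

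$$-\log|x_u^t-x_v^t|\le\beta_s-(T+1-t)E. \tag{4}$$

This is vacuous for $t=0$. Assume it at time $t$. Then the features at time $t$ correspond bijectively to the colors. The difference $h_u^{t+1}-h_v^{t+1}$ is the integral in Theorem 3.2 for

$$\xi=\sum_{y\in\mathcal N(u)}\delta_{\eta x_u^t+x_y^t}-\sum_{y\in\mathcal N(v)}\delta_{\eta x_v^t+x_y^t},\qquad \eta=\eta_{t+1}.$$

*Suppose that $u$ and $v$ already have different colors.* If their degrees differ, then $\mu(\xi)\ge1$. Otherwise they have a common degree $d\ge1$, and $\int x\,d\xi$ is affine in $\eta$ with slope $d(x_u^t-x_v^t)$. Hence $\mu(\xi)\ge2^{-\lambda}|x_u^t-x_v^t|$ except with probability $2^{-\lambda}$. In both cases the left side of (4) grows by at most $E$.

*Suppose that their colors first differ at round $t+1$.* Then $x_u^t=x_v^t$, and $\xi$ is a nonzero integer measure whose atoms correspond to distinct colors at time $t$. Fix an atom $z_0$ and integrate the polynomial $\prod_{z\ne z_0}(x-z)$, where $z$ runs over the other atoms. This gives

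$$\mu(\xi)\ge2^{-N}\prod_{z\ne z_0}|z_0-z|.$$

At most $n_s+\dots+n_t$ other atoms had the same color as $z_0$ at time $s-1$. Since $\beta_s$ is nondecreasing, (4) and summation by parts give

$$\sum_{z\ne z_0}-\log|z_0-z|\le\sum_{s\le t}n_s\beta_s.$$

Therefore $-\log|x_u^{t+1}-x_v^{t+1}|\le E+\sum_{s\le t}n_s\beta_s=\beta_{t+1}-TE$. This proves (4).

The argument of the second case also applies to the readout. Together with the AM–GM inequality, it gives

$$-\log|h_G-h_{G'}|\le\beta_{T+1}=(T+1)E\prod_{t\le T}(1+n_t)\le p_0.$$

Finally, (3) is $O(1)$-analytic, so rounding changes each output by at most $(Cn)^{T+1}2^{-p}$. For $p\ge2p_0$ this is less than half the gap. ∎

## 4 Failure of separation at low precision

**Theorem 4.1.** *Let $7\le T\le cn$ and $L\ge T$. Consider a $K$-analytic MPNN of depth $L$ and width $w$, where*

$$w\,(L-T+1)^2\log(nK)\le cn^2. \tag{5}$$

*Put $p_1=(n/T)^{cT}$. Then:*

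1. *The gap of the network on $T$-separated graphs is at most $2^{-p_1}$.*
2. *No $p$-bit implementation with $p\le p_1$ matches $T$ rounds.*

In this range $(n/T)^T\ge n$, so Theorems 3.1 and 4.1 together give the first row of Table 1.

### 4.1 The graphs

Set

$$g=\lfloor n/40\rfloor,\qquad k=\big\lfloor(n/(1024T))^{1/6}\big\rfloor,\qquad m=16k^3.$$

For small $c$ we have $g\ge8$, $k\ge2$ and $k^{T-6}\ge p_1$.

**Two sets with equal moments.** The $2^{8k^3}$ subsets of $\{0,\dots,8k^3-1\}$ have at most $(2(8k^3)^k)^k<2^{8k^3}$ different lists of power sums of degrees $0,\dots,k-1$. Choose two subsets with the same list, and adjoin to each its reflection under $i\mapsto m-i$. This gives distinct sets $P,Q\subseteq\{0,\dots,m\}$ of equal size $s\le m$, both with mean $m/2$, such that

$$\sum_{i\in P}i^l=\sum_{i\in Q}i^l\qquad(0\le l<k). \tag{6}$$

**Codes.** A *code* is a family of $2g$ distinct $g$-element subsets of $\{1,\dots,2g\}$ that is closed under complementation. There are at least $\binom{2^{g-1}}{g}\ge2^{g^2/2}$ codes. To *attach* a code to an ordered set $W$ of $2g$ vertices, we add $2g$ vertices whose neighborhoods in $W$ are the members of the code. Each vertex of $W$ gains exactly $g$ neighbors.

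Given codes $X,X',Y$, we build a graph $G(X,X',Y)$ with levels $V_0,\dots,V_T$. Edges join consecutive levels only.

- **Levels $0,1,2$** consist of two disjoint *gadgets*. Each has $2g$ vertices in $V_0$ and $2g$ in $V_1$, and its $i$th vertex in $V_1$ is joined to its first $i$ vertices in $V_0$. Level $2$ is obtained by attaching $X$ in the first gadget and $X'$ in the second.
- **Levels $3,\dots,T-3$** each consist of $m$ *$P$-blocks* and $m$ *$Q$-blocks*, indexed by $\mathbb Z_m$. In $V_3$ each block is one vertex. The $P$-blocks are joined to all the vertices of $X$, and the $Q$-blocks to all those of $X'$.
- For $4\le t\le T-3$, a $P$-block of $V_t$ has one vertex of *type* $i$ for each $i\in P$, and likewise for $Q$. A vertex of type $i$ in a block with index $a$ is joined to every vertex in the $P$-blocks $a+1,\dots,a+i$ and the $Q$-blocks $a+i+1,\dots,a+m$ of $V_{t-1}$.
- **Level $T-2$** has $2g-1$ vertices of type $m$, joined to all $P$-blocks of $V_{T-3}$. It also has $2g-1$ vertices of type $0$, joined to all $Q$-blocks.
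- **Level $T-1$** has $2g$ vertices. For each $i=0,\dots,g-1$, one vertex is joined to $i$ vertices of type $m$ and $2g-1-i$ of type $0$. A second vertex is joined to the rest of $V_{T-2}$.
- **Level $T$** is obtained by attaching $Y$ to $V_{T-1}$.

There are at most $20g+2smT\le n$ vertices. Shifting all block indices by one is an automorphism. For $t\ge1$, the graph between $V_t$ and $V_{t+1}$ is biregular, with degrees independent of the codes. Here we use that $P$ and $Q$ have mean $m/2$.

**Lemma 4.2.** *Run any procedure of the form (1), or WL itself, on $G(X,X',Y)$.*

1. *For $\tau<t$, all vertices of $V_t$ have the same feature at time $\tau$, and it does not depend on the codes.*
2. *For $\tau\le T$, the features outside $V_T$ do not depend on $Y$.*

*Moreover, for fixed $X\ne X'$, the graphs $G(X,X',Y)$ are pairwise $T$-separated.*

*Proof.* The first claim follows from biregularity by induction on $\tau$. It implies that the total message from $V_T$ to a vertex of $V_{T-1}$ is independent of $Y$ during the first $T$ steps. The second claim follows.

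Now consider the WL colors of $V_t$ at time $t$. By the first claim, the color of a vertex encodes exactly the multiset of colors of its neighbors in $V_{t-1}$ at time $t-1$.

In $V_1$ the colors encode the index $i$. Hence the two parts of $V_2$ have different color multisets, and so do the two kinds of blocks in $V_3$. If the two kinds of blocks in $V_{t-1}$ have different color multisets, then the colors in $V_t$ encode exactly the types. Since $P\ne Q$, the difference passes from each level of blocks to the next. The two types in $V_{T-2}$ therefore have different colors, and all colors in $V_{T-1}$ are distinct. So the colors of $V_T$ determine $Y$. The rest of the histogram at time $T$ is independent of $Y$. ∎

*Proof idea for Theorem 4.1.* By (5) and the pigeonhole principle, two codes $X\ne X'$ look almost the same to the network. Suppose that the messages from the two kinds of blocks of one level differ by $\delta$. In the next level, a vertex of type $i$ carries an analytic function of $i\delta$. By (6), the block messages of that level then differ by about $\delta^k$. After $T-6$ such steps the difference is below the rounding error, and a second use of the pigeonhole principle, over $Y$, gives a collision. Appendix B contains the full proof, which also controls the messages that travel back down the levels. ∎

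The bad pair in Theorem 4.1 depends on the network. If input features are allowed, one pair defeats all networks, whatever their width. For $L=T$ and $K=n^{O(1)}$, its features have only $O(\log n)$ bits.

**Proposition 4.3.** *Let $7\le T\le cn$, $L\ge T$ and $0<\varepsilon\le(nK)^{-C(L-T+1)}$. There are two $T$-separated graphs on at most $n$ vertices, with labels in $\{1,1+\varepsilon\}$, whose outputs are within $2^{-p_1}$ for every $K$-analytic MPNN of depth $L$. Here every coordinate of $h_v^0$ equals the label of $v$.*

This is also proved in Appendix B.

## 5 Failure of separation for piecewise-linear networks

The same graphs give a lower bound for ReLU networks in exact arithmetic.

**Proposition 5.1.** *Let $7\le T\le cn$. If an MPNN of depth $T$ is built from ReLU MLPs and matches $T$ rounds, then it has at least $g^2/2=\Omega(n^2)$ neurons.*

*Proof.* By Lemma 4.2, at step $4$ the two kinds of vertices in $V_3$ send messages $y(X)$ and $y(X')$ to $V_4$, for one function $y$. At step $5$, a vertex of type $i$ in $V_4$ sends $\varphi\big(iy(X)+(m-i)y(X')\big)$ to $V_5$. Here $\varphi$ is a ReLU network formed from $U_4$ and $M_5$, and it does not depend on the codes.

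Suppose that $\varphi$ has fewer than $g^2/2$ neurons. Then for some $X\ne X'$, the inputs $my(X)$ and $my(X')$ have the same activation pattern, so $\varphi$ is affine on the segment between them. By (6), both kinds of blocks of $V_4$ send the same total message. It follows that the features of $V_t$ are constant at time $t$, for every $t\ge5$. By Lemma 4.2 the output is independent of $Y$, although the graphs are $T$-separated. ∎

## 6 Separation with logarithmic precision

A *random sine neuron* on the grid $2^{-p}\mathbb Z^D$ is a function

$$\psi(z)=\sin(2\pi2^p\,\theta\cdot z+b),$$

with $\theta$ uniform in $[0,1]^D$ and $b$ uniform in $[0,2\pi]$. A *random hash* with $\ell$ neurons is $H=\sum_{i=1}^\ell v_i\psi_i$, where the $v_i$ are uniform in $[-1,1]^w$ and all choices are independent.

In this section, *rounding* means returning a grid point within $2^{-p}$ of the exact value. The weights may therefore be truncated to $O(p)$ bits.

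The following lemma is an analogue of Thorup's constant-probability distinguisher [13]. Its proof uses the Mahler measure, as in work on trace reconstruction [6].

**Lemma 6.1.** *Let $\xi$ be a nonzero integer measure on the grid, of total variation at most $N$, where $N\ge2$.*

1. *With probability at least $1/2$, we have $|\int\psi\,d\xi|\ge N^{-3}/2$.*
2. *A rounded random hash $\tilde H$ satisfies $\Pr[\int\tilde Hd\xi=0]\le2^{-\ell}+(2N^42^{-p})^w$.*

*Proof.* The function $F(\theta)=\int e^{2\pi i2^p\theta\cdot z}d\xi(z)$ is a nonzero trigonometric polynomial with integer coefficients. Jensen's formula, applied one variable at a time, gives $\mathbb E\log|F|\ge0$. Since $|F|\le N$, Markov's inequality for $\log(N/|F|)$ shows that $|F|\ge N^{-3}$ with probability at least $3/4$. Given $\theta$, the integral $\int\psi\,d\xi=\operatorname{Im}(e^{ib}F)$ has modulus at least $|F|/2$ with probability $2/3$. This proves the first claim.

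Except with probability $2^{-\ell}$, some $\psi_i$ satisfies the inequality in the first claim. Fix all parameters other than $v_i$. If $\int\tilde Hd\xi=0$, then $\|\int Hd\xi\|\le N2^{-p}$. This confines $v_i$ to a cube of side $4N^42^{-p}$. ∎

### 6.1 The threshold is sharp

**Theorem 6.2.** *Let $T\le n$, $1\le w\le n^2$ and $p=\lceil C(\log n+n^2/w)\rceil$. Some $2^{2p}$-analytic MPNN of depth $T$ and width $w$ has a $p$-bit implementation that matches $T$ rounds.*

*Proof.* Let all the maps be independent rounded hashes with $\ell=C'n^2$ neurons, where $M_t$ reads only the feature of the neighbor. For large $C$, the hashes are $2^{2p}$-analytic and no overflow occurs.

Fix two graphs, and suppose that the features at time $t-1$ correspond bijectively to the WL colors on their union. Apply Lemma 6.1 with $N=2n$. Different neighbor multisets give different sums, and different inputs to $U_t$ give different outputs, each except with probability $2^{-\ell}+(32n^42^{-p})^w$. The same holds for the readout. A union bound over $O(n^32^{n^2})$ events completes the proof. ∎

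### 6.2 One neuron per layer

Consider the network

$$h_v^t=\operatorname{round}\ \sin\Big(a_th_v^{t-1}+a_t'\sum_{u\in\mathcal N(v)}h_u^{t-1}+b_t\Big), \tag{7}$$

where $a_t,a_t'$ are uniform in $[0,2\pi2^p]$ and $b_t$ is uniform in $[0,2\pi]$, independently. Let the readout be a rounded scalar hash with $\lceil\log(4/\varepsilon)\rceil$ neurons.

**Theorem 6.3.** *Let $0<\varepsilon<1/2$ and $p\ge C\log(n/\varepsilon)$. Fix graphs $G,G'$ with at most $n$ vertices. Each of the following holds with probability at least $1-\varepsilon$.*

1. *At depth $O(n+\log(1/\varepsilon))$, two vertices have equal features exactly when they have the same stable WL color, and $h_G\ne h_{G'}$ exactly when WL separates the graphs.*
2. *For $T\le n$, at depth $O(T\log(n/\varepsilon))$, we have $h_G\ne h_{G'}$ if the graphs are $T$-separated.*

The first statement is optimal up to constants: $n$ colors require $\log n$ bits, and WL needs $\Omega(n)$ rounds on a path.

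*Proof.* Work in the disjoint union. Write $s_v^t=\sum_{u\in\mathcal N(v)}h_u^t$ and $z_v^t=(h_v^t,s_v^t)$. Layer $t+1$ applies a random sine neuron to the grid point $z_v^t$.

Two different grid points receive independent uniform phases. Their rounded values therefore coincide with probability $O(2^{-p/2})$. Outside an event $\mathcal B$ of probability at most $\varepsilon/4$, no such coincidence occurs. The partition of the vertices by their features then only becomes finer with time.

Suppose that $u$ and $v$ have different multisets of neighboring features at time $t$. Their multisets of neighboring points $z^t$ also differ. By Lemma 6.1, with conditional probability at least $1/2$ the unrounded sums at time $t+1$ differ by at least $(2n)^{-3}/2$. This exceeds the total rounding error $2n2^{-p}$. Thus $s_u^{t+1}\ne s_v^{t+1}$, and outside $\mathcal B$ we get $h_u^{t+2}\ne h_v^{t+2}$.

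Call a partition *equitable* if vertices in the same class have equally many neighbors in each class. At each even time at which the partition is not equitable, choose such a pair $u,v$ within one class. Each trial succeeds with conditional probability at least $1/2$, and outside $\mathcal B$ each success strictly refines the partition. There are fewer than $2n$ strict refinements. By a Chernoff bound, an equitable partition is reached within $O(n+\log(1/\varepsilon))$ layers, except with an additional probability $\varepsilon/4$.

Every equitable partition refines the stable WL partition, while vertices of the same stable color always have equal features. So the two partitions coincide from then on. By Lemma 6.1, the readout fails with probability at most $\varepsilon/2$. This proves the first claim.

For the second, use $T$ phases of $2\lceil\log(16n^2T/\varepsilon)\rceil$ layers. Outside $\mathcal B$ and a further event of probability $\varepsilon/4$, every phase separates all pairs whose neighbor multisets differ at its start. After $T$ phases the features refine the colors of round $T$. The readout is handled as before. ∎

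**Corollary 6.4.** *Let $\sigma$ be any analytic non-polynomial activation. In Theorem 6.3, each sine can be replaced by a $\sigma$-MLP with two neurons per hidden layer, $O(p)$ hidden layers and $O(p)$-bit arithmetic. The implied constants depend on $\sigma$.*

*Proof.* It suffices to compute $\cos\phi$ to within $2^{-p-2}$ for $|\phi|\le2^{O(p)}$. Choose $x_0$ with $\sigma''(x_0)\ne0$. On $[-2,2]$,

$$\frac{\sigma(x_0+\eta x)+\sigma(x_0-\eta x)-2\sigma(x_0)}{\eta^2\sigma''(x_0)}=x^2+O(\eta^2).$$

Use this to evaluate $1-(2^{-q}\phi)^2/2$, and then to apply $y\mapsto2y^2-1$ a total of $q$ times. This map is $5$-Lipschitz on $[-\frac54,\frac54]$, so the error is $O(5^q(16^{-q}\phi^4+\eta^2))$. Take $q=O(p)$ and $\eta=2^{-O(p)}$. Errors in evaluating each step are amplified by at most $5^q$, so $O(p)$ bits suffice. ∎

## 7 Conclusion

With polynomially bounded weights, matching WL round for round on all graphs costs either nearly quadratic width or precision exponential in the depth. Succeeding with high probability on each input costs one feature and logarithmic precision.

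These are worst-case statements, and they are consistent with the good separation observed on benchmarks in [2]. Our bounds on the gap concern the exact network. The statement about identical outputs is proved for fixed-point arithmetic.

The constant in the exponent of $(n/T)^{\Theta(T)}$ remains open, as does the best dependence on $L-T$ in (5). With polynomially many extra layers, recurrent networks of fixed size can simulate WL [12]. It would also be interesting to determine the precision required by sorting-based aggregation [5, 7] and by higher-order networks [8].

## Appendix A: Quantitative witness theorem

We use the following form of Cartan's minimum modulus estimate [10, Lecture 11].

**Cartan's estimate.** *Let $f$ be holomorphic on $|z|\le12r$, and put $f^*=\max_{|z|\le r}|f|$. Suppose that $|f|\le2^Hf^*$ on the larger disc, where $H\ge1$. For $\lambda\ge1$ and $x$ uniform in $[-r,r]$, we have $|f(x)|\ge2^{-CH\lambda}f^*$ with probability at least $1-2^{-\lambda}$.*

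*Proof of Theorem 3.2.* We may assume that $\mu=\mu(\xi)>0$. Put $m_l=\int x^ld\xi$, and choose $x_1,\dots,x_N\in[-1,1]$ that include the support of $\xi$. On these points, Newton's interpolation formula gives

$$x^l=\sum_{j<N}d_{l,j}\prod_{i\le j}(x-x_i).$$

Each $d_{l,j}$ is a divided difference of order $j$ of $x^l$, so $|d_{l,j}|\le\binom lj$. The coefficients of the product have absolute sum at most $2^j$. Hence $|m_l|\le3^l\mu$ for every $l$.

Put $f_l=\sigma^{(l)}/l!$. Cauchy's estimate gives $|f_l(b)|\le S(88r)^{-l}$ for $|b|\le12r$. Thus, for complex $a$ with $|a|\le12r$ and for $|b|\le r$, the function

$$F(a,b)=\int\sigma(ax+b)\,d\xi=\sum_lm_lf_l(b)a^l$$

satisfies $|F(a,b)|\le2S\mu$.

Choose $j<N$ with $|m_j|=\mu$. We have $f_j(0)=c_j$ and $f_j'(0)=(j+1)c_{j+1}$, so (2) gives $\max_{|b|\le r}|f_j(b)|\ge2^{-CN^2}$. By Cartan's estimate, $|f_j(b)|\ge2^{-CN^2\lambda}$ except with probability $2^{-\lambda}$. For such $b$,

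$$\max_{|a|\le r}|F(a,b)|\ge r^j\mu|f_j(b)|\ge2^{-CN^2\lambda}\mu.$$

Now apply Cartan's estimate to $F(\cdot,b)$, with $H=CN^2\lambda$. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Theorem 4.1

We treat both claims together. Put $\rho=2^{-p}$ for a $p$-bit implementation, and $\rho=0$ for the exact network. The features $h_v^\tau$ are those actually computed, while $U_\tau$ and $M_\tau$ always denote the exact maps. Set

$$\kappa=4nK^2,\qquad B=4\kappa,\qquad J=L-T+2,\qquad\Lambda=B^{3J+3}.$$

One exact update is $nK^2$-Lipschitz in the features of a vertex and its neighbors. The implemented update differs from it by at most $2nK^2\rho$. In particular, $\|h_v^\tau\|\le B^\tau$. For small $c$, condition (5) implies

$$(5\Lambda^4)^{2w(J+3)}<2^{g^2/2}. \tag{8}$$

If $\rho>\Lambda^{-3}$, there are at most $(3\Lambda^6)^w$ possible outputs. By (8) and Lemma 4.2, two $T$-separated graphs then have the same output. So assume that $\rho\le\Lambda^{-3}$, and define

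$$\Delta_t=\max\big(\Lambda\rho,\ \Lambda^{-2}2^{-k^{t-3}}\big)\qquad(3\le t\le T-3).$$

This sequence is nonincreasing and bounded by $\Lambda^{-2}$. Since $k\ge2$, checking each term of the maximum gives

$$(\Lambda\Delta_{t-1})^k\le\Delta_t. \tag{9}$$

**Step 1: choosing $X$ and $X'$.** In $G(X,X,Y)$, take as classes the pairs of corresponding gadget vertices and the levels $V_3,\dots,V_T$. This partition is equitable, with parameters independent of $Y$. Hence the features are constant on $V_3$ and on $V_4$ at all times, and they do not depend on $Y$.

Record these two features at times $1,\dots,J+3$. This assigns to $X$ a point of $[-\Lambda,\Lambda]^{2w(J+3)}$. By (8), the records of two codes $X\ne X'$ are within $\varepsilon=\Lambda^{-3}/2$ of each other. Fix these codes and write $G_Y=G(X,X',Y)$.

Give each vertex of $G_Y$ a *reference graph*. For the second gadget and the $Q$-blocks of $V_3$, it is $G(X',X',Y)$. For all other vertices it is $G(X,X,Y)$. Each vertex has the same neighbors in $G_Y$ as in its reference graph. Adjacent vertices have different reference graphs only between $V_3$ and $V_4$, where the records agree to within $\varepsilon$.

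Let $\omega^\tau$ be the largest difference between the feature of a vertex in $G_Y$ and in its reference graph. For $\tau\le J+3$,

$$\omega^\tau\le\kappa(\omega^{\tau-1}+\varepsilon+\rho),\qquad\text{so}\qquad\omega^\tau\le B^\tau\max(\varepsilon,\rho).$$

It follows that for all $u,v\in V_3$ and $\tau\le J+3$,

$$K\|h_u^\tau-h_v^\tau\|\le K(2\omega^\tau+\varepsilon)\le\Lambda\max(\varepsilon,\rho)=\Delta_3. \tag{10}$$

**Step 2: decay along the levels.** Fix $Y$. We track three quantities in $G_Y$.

*The block difference.* For $3\le t\le T-3$ and $y$ in the tube $\|\operatorname{Im}y\|<1/K$, let

$$\Phi_t^\tau(y)=\sum_uM_{\tau+1}(y,h_u^\tau),$$

where $u$ runs over one $P$-block of $V_t$. By the cyclic symmetry, the choice of block does not matter. Define $\Psi_t^\tau$ in the same way from a $Q$-block, and put $\delta_t^\tau=\sup_y\|\Phi_t^\tau(y)-\Psi_t^\tau(y)\|$.

*The spread.* For $4\le t\le T-3$, let $D_t^\tau$ be the diameter of the set of features of $V_t$ at time $\tau$. Let $D_{T-2}^\tau$ be the largest of the three corresponding diameters for $V_{T-2}$, $V_{T-1}$ and $V_T$.

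*The interpolation error.* For $4\le t\le T-3$, fix $u_0\in V_{t+1}$, and let $d$ be the number of neighbors in $V_{t+1}$ of a vertex of $V_t$. We simulate a vertex whose type is a variable $z$. Let $\Gamma_t^{t-1}(z)$ be the common feature of $V_t$ at time $t-1$. For $\tau\ge t$, writing $y=\Gamma_t^{\tau-1}(z)$, put

$$\Gamma_t^\tau(z)=U_\tau\Big(y,\ z\Phi_{t-1}^{\tau-1}(y)+(m-z)\Psi_{t-1}^{\tau-1}(y)+d\,M_\tau(y,h_{u_0}^{\tau-1})\Big). \tag{11}$$

Let $e_t^\tau$ be the maximum over $v\in V_t$ of $\|h_v^\tau-\Gamma_t^\tau(i)\|$, where $i$ is the type of $v$.

We claim that for $j=\tau-t\le J$, wherever the quantities are defined,

$$D_t^\tau\le B^{2j+1}\Delta_{t-1},\qquad e_t^\tau\le B^{2j-1}\Delta_t,\qquad\delta_t^\tau\le B^{2j}\Delta_t. \tag{12}$$

For $j<0$ they vanish, by Lemma 4.2. For $j\ge0$ we use induction on $\tau$.

For the spread, compare two vertices of $V_t$. Changing the type changes the incoming sum by at most $m\delta_{t-1}^{\tau-1}$. Their neighbors in $V_{t+1}$ can be matched, by biregularity. Therefore

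$$D_t^\tau\le\kappa\big(D_t^{\tau-1}+\delta_{t-1}^{\tau-1}+D_{t+1}^{\tau-1}+\rho\big).$$

For $t=T-2$ this holds without the term $D_{t+1}^{\tau-1}$, since all neighbors of the last two levels lie in the last three. Each term in the bracket is at most $B^{2j}\Delta_{t-1}$. This proves the first bound.

Next, compare the update of a vertex of type $i$ with (11) at $z=i$. This gives

$$e_t^\tau\le\kappa\big(e_t^{\tau-1}+D_{t+1}^{\tau-1}+\rho\big).$$

Each term in the bracket is at most $B^{2j-2}\Delta_t$, which proves the second bound.

For $t=3$, the third bound follows from (10). Let $t\ge4$, and put

$$\delta^*=B^{2J}\Delta_{t-1},\qquad r=\frac{B}{\Lambda\Delta_{t-1}}.$$

By induction, $\delta_{t-1}^{\tau'}\le\delta^*$ for all $\tau'<\tau$. The second argument in (11) equals $z(\Phi-\Psi)(y)$ plus a sum of at most $n$ messages. So, as long as the arguments stay in the tube, the quantity $\gamma^\tau=\|\Gamma_t^\tau(z)-\Gamma_t^\tau(0)\|$ satisfies

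$$\gamma^\tau\le\kappa(\gamma^{\tau-1}+|z|\delta^*),\qquad\text{and hence}\qquad\gamma^\tau\le B^{j+1}|z|\delta^*.$$

For complex $z$ with $|z|\le r$, this is at most $1/B$. The arguments in (11) then lie within $(nK+1)/B<1/K$ of their values at $z=0$, which are real. So they do stay in the tube, and $\Gamma_t^\tau$ is holomorphic on this disc.

For $y$ in the tube, the function

$$f(z)=M_{\tau+1}(y,\Gamma_t^\tau(z))-M_{\tau+1}(y,\Gamma_t^\tau(0))$$

is holomorphic and bounded by $1$ on the same disc. By (6), its Taylor terms of degree less than $k$ have equal sums over $P$ and $Q$. We have $m/r\le1/2$ and $8sm\le B$. Cauchy's estimate and (9) therefore give

$$\Big\|\sum_{i\in P}f(i)-\sum_{i\in Q}f(i)\Big\|\le4s\Big(\frac mr\Big)^k\le\frac12(\Lambda\Delta_{t-1})^k\le\frac12\Delta_t.$$

Consequently $\delta_t^\tau\le2sKe_t^\tau+\Delta_t/2\le B^{2j}\Delta_t$. This completes the proof of (12).

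**Step 3: comparing the outputs.** Since $(T-2)+J=L$, (12) gives $D_{T-2}^\tau\le B^{2J+1}\Delta_{T-3}$ for all $\tau\le L$ and all $Y$.

Let $d^\tau$ be the largest difference between the features of corresponding vertices of $G_Y$ and $G_{Y'}$. By Lemma 4.2, $d^{T-1}=0$. The two graphs differ only between the last two levels, and they have the same degrees there. Matching neighbors within levels gives

$$d^\tau\le\kappa\big(d^{\tau-1}+B^{2J+1}\Delta_{T-3}+\rho\big).$$

After the remaining $J-1$ steps, $d^L\le B^{3J}\Delta_{T-3}$. Hence, for all codes $Y$ and $Y'$,

$$\|h_{G_Y}-h_{G_{Y'}}\|\le nK(d^L+2\rho)\le\Lambda\Delta_{T-3}\le\max\big(\Lambda^2\rho,\ 2^{-p_1}\big).$$

For $Y\ne Y'$ these graphs are $T$-separated. Taking $\rho=0$ proves the first claim of the theorem.

If $\rho=2^{-p}$ with $p\le p_1$, all the outputs $h_{G_Y}$ are points of $\rho\mathbb Z^w$ within distance $\Lambda^2\rho$ of each other. There are at most $(3\Lambda^2)^w$ such points. By (8), this is less than the number of codes, so two of the outputs coincide. ∎

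### B.2 Proof of Proposition 4.3

Take $G(X,X,Y)$ and $G(X,X,Y')$ with $Y\ne Y'$. Give the label $1+\varepsilon$ to the level-$0$ vertices of the second gadget, and the label $1$ to all other vertices.

The first two claims of Lemma 4.2 still hold. The labels distinguish the two gadgets in $V_1$ at time $1$, and hence in $V_2$ at time $2$. The rest of the proof of that lemma shows that the graphs are $T$-separated.

For large $C$ we have $\varepsilon\le\Lambda^{-3}/2$. At time $\tau$, each feature is within $B^\tau\varepsilon$ of its value in the unlabeled graph, where the features are constant on $V_3$. Thus (10) holds with $\rho=0$. Step 2 and the output estimate in Step 3 make no assumption on $w$, and they give the bound $2^{-p_1}$. ∎
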